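# A Short Proof of the Convergence Rate of Synchronous DP-Norm for Smooth Convex Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— DP-Norm, due to Fukami, Murata, Niwa, and Tyou, is a private primal-dual algorithm in which each node takes several stochastic gradient steps and sends a noisy message built from its last iterate. We give a short proof of its convergence theorem in the original setting of smooth convex costs, a regular graph, and synchronous rounds. The proof adds three elementary inequalities and gives explicit constants. The published rate follows when the privacy parameter ε, the privacy terms of that rate, and the initial distances (including that of the auxiliary variable) are bounded. Examples show that the published statement fails if any of these three conditions is dropped. We also reprove the privacy guarantee and, for smooth per-sample losses, extend the rate to the sampling scheme that this guarantee requires.**

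***Index Terms*— Decentralized learning, differential privacy, local updates, Peaceman-Rachford splitting.**

## I. Introduction

In decentralized federated learning, nodes train a model by exchanging messages with their neighbors while keeping their data local. The messages can still reveal the data, so noise is added to guarantee differential privacy (DP).

DP-Norm [1] adds such noise to Edge Consensus Learning (ECL) [2] and penalizes the norm of the dual variables. The main result of [1], its Theorem 2, bounds the primal-dual error for convex costs by

$$\widetilde{\mathcal O}\left(\frac1{KR}+\frac{E}{NR}+\frac1{\sqrt{BKR}}+\frac{\sqrt p}{d_{\min}\varepsilon}+\frac{\sqrt p}{KB\varepsilon}\right),\tag{1}$$

without assuming bounded iterates. Here $R$ is the number of rounds and $K$ is the number of local steps per round. The other symbols are defined in Sec. II.

The difficulty is a mismatch. Summing descent inequalities over a round controls an *average* over the local iterates, but the message is built from the *last* one. We resolve this with one observation: within a round, the dual error is nonincreasing up to gradient and variance terms, and the descent inequality already pays for the gradient terms. The last dual error can therefore be replaced by the average one.

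We make three contributions.

### A. (C1) Short Convergence Proof (Sec. IV and Subsec. V-C)

As in [1], we consider smooth convex costs, a regular graph, and synchronous rounds. We prove an explicit bound for every penalty weight and every privacy level. The only optimization result we cite is a textbook inequality for smooth convex functions.

### B. (C2) Range of Validity (Subsec. V-D)

The explicit bound gives (1) when $\varepsilon$, the last two terms of (1), and the initial distances are $\mathcal O(1)$. These conditions differ from the literal wording of [1]. We show that (1) is false without each of them.

### C. (C3) Privacy and Convergence Together (Appendices A and B)

We prove the privacy guarantee of [1] directly, with the same constants. That guarantee requires sampling by random permutation. For smooth per-sample losses and the step sizes that the guarantee allows, our convergence proof extends to this sampling.

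## II. Preliminary

### A. Problem Settings

The graph has $N$ nodes and $E$ edges, and every node has degree $m=2E/N\ge1$. Node $i$ holds a model $w_i\in\mathbb R^p$ and $d_i$ samples, whose average loss is $f_i$. Mini-batches have size $B\le d_{\min}:=\min_i d_i$. For the stacked vector $w$, put

$$f(w)=\sum_i f_i(w_i),\qquad D_f(w,w')=f(w)-f(w')-\langle\nabla f(w'),w-w'\rangle .$$

A dual vector has one block $\lambda_{i|j}\in\mathbb R^p$ for each ordered pair of neighbors. Let $(Aw)_{i|j}=A_{i|j}w_i$, where $\{A_{i|j},A_{j|i}\}=\{I,-I\}$, and let $P$ swap the blocks $i|j$ and $j|i$. Then $A^{\mathsf T}A=mI$, and $P$ is symmetric and orthogonal. A *consensus* vector $w$, meaning one with equal blocks, satisfies $PAw=-Aw$.

Given a penalty weight $\alpha\ge0$, DP-Norm minimizes $f^\star(A^{\mathsf T}\lambda)+\frac\alpha2\|\lambda\|^2$ subject to $P\lambda=\lambda$, where $f^\star$ is the convex conjugate. A stationary point is a pair $(w^*,\lambda^*)$ with

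$$\nabla f(w^*)=A^{\mathsf T}\lambda^*,\qquad P\lambda^*=\lambda^*,\qquad P(Aw^*+\alpha\lambda^*)=-(Aw^*+\alpha\lambda^*).\tag{2}$$

### B. (ε, δ)-Differential Privacy

Two data sets of node $i$ are adjacent if they differ in one sample. Let $\varepsilon>0$ and $\delta\in(0,1)$. An output is $(\varepsilon,\delta)$-DP if its laws under adjacent data sets satisfy $\Pr(S)\le e^\varepsilon\Pr'(S)+\delta$ for every event $S$.

## III. Prior Works

### A. DP-Norm

For a step size $\mu>0$, put

$$\tau=\mu K,\qquad \eta=\frac1{m\tau},\qquad \gamma=1+\alpha\eta,\qquad \rho=1+\frac1{\gamma K}.$$

Let $g^{r,k}$ stack the mini-batch gradients at $w^{r,k}$, and let $n^r$ stack independent noises $n_i^r\sim\mathrm{Norm}(0,\sigma_i^2I)$. For $0\le r<R$ and $0\le k<K$, the synchronous form of [1, Alg. 1] is

$$\begin{aligned}
\rho\,w^{r,k+1}&=w^{r,k}-\mu g^{r,k}+\tfrac{\rho-1}{m}A^{\mathsf T}z^r,\\
\lambda^{r,k+1}&=\tfrac\eta\gamma\big(z^r-A(w^{r,k+1}+n^r)\big),\\
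z^{r+1}&=P\big(\tfrac2\eta\lambda^{r,K}-z^r\big),\qquad w^{r+1,0}=w^{r,K}.
\end{aligned}\tag{3}$$

The messages are the blocks of $\frac2\eta\lambda^{r,K}-z^r$. Let $w^{\rm out}$ and $\lambda^{\rm out}$ be the uniform averages of $w^{r,k}$ and $\lambda^{r,k+1}$ over these $r$ and $k$. The error in (1) is

$$\mathrm{Err}=\frac1N\,\mathbb E\Big[D_f(w^{\rm out},w^*)+\alpha\|\lambda^{\rm out}-\lambda^*\|^2\Big].\tag{4}$$

We write $\bar\lambda^{r,k}=\frac\eta\gamma(z^r-Aw^{r,k})$ for the dual variable before the current noise is added. We write $\overline{\mathrm{Err}}$ for (4) with $\bar\lambda$ in place of $\lambda$.

### B. Analyses of Related Primal-Dual Algorithms

ECL builds on the primal-dual method of multipliers, an instance of Peaceman-Rachford splitting [3]. Rajawat and Kumar [4] prove a convex rate with one local step, no penalty, and no privacy noise. Takezawa et al. [5] treat a generalization, also with one local step.

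For several local steps on a server-client network, Zhang et al. [6] avoid the mismatch by building the message from the average iterate. Their Remark 1 leaves the last-iterate version open. For a different primal-dual method with local steps, Liu et al. [7] couple a bound on the local drift with a consensus recursion obtained by spectral decomposition.

The only earlier proof of (1) known to us is in the supplementary material of [1], which is described there as following [4]. We did not have access to that supplement, so we cannot compare the two proofs line by line.

Several of our ingredients are standard. Step 1 below and the form of the Lyapunov function come from the analysis of operator splitting [3], [4]. Weighted telescoping of inner proximal steps is used in sliding methods [8]. He and Yuan [9] use monotonicity to pass from an average residual to the last one for ADMM. What we add is the use of approximate monotonicity inside a round to remove the mismatch.

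## IV. Proposed Reformulation

### A. Error Variables

Put

$$z^*=Aw^*+\tfrac\gamma\eta\lambda^*=\tfrac1\eta\lambda^*+(Aw^*+\alpha\lambda^*).$$

By (2) and the identity $(\rho-1)\gamma/(m\eta)=\mu$, the triple $(w^*,\lambda^*,z^*)$ is a fixed point of (3) with exact gradients and no noise.

Let $U=A/\sqrt m$, which is an isometry, and let $\tilde z^r=(z^r-z^*)/\sqrt m$. Within round $r$, write

$$u_k=w^{r,k}-w^*,\qquad v=U^{\mathsf T}\tilde z^r,\qquad q_k=\tilde z^r-Uu_k,$$

$$g_k=g^{r,k}-\nabla f(w^*),\qquad \bar g_k=\nabla f(w^{r,k})-\nabla f(w^*).$$

Subtracting the fixed point from (3) gives

$$\rho(u_{k+1}-v)=u_k-v-\mu g_k,\tag{5}$$

$$\tilde z^{r+1}=P\big(\tfrac2\gamma(q_K-Un^r)-\tilde z^r\big).\tag{6}$$

The vector $q_k$ is the scaled dual error, since $\bar\lambda^{r,k}-\lambda^*=\eta\sqrt m\,q_k/\gamma$. Hence

$$\alpha\|\bar\lambda^{r,k}-\lambda^*\|^2=\frac{\gamma-1}{\gamma^2\tau}\|q_k\|^2.\tag{7}$$

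### B. Weights and Lyapunov Function

Define

$$\theta=\gamma(\rho^K-1),\qquad \omega_k=\frac{\rho^k}{\theta K},\qquad V^r=\frac{\|\tilde z^r\|^2}{4\tau}+\frac{\|w^{r,0}-w^*\|^2}{2\theta\tau}.$$

Since $1+1/\gamma\le\rho^K\le e^{1/\gamma}\le1+2/\gamma$, we have $1\le\theta\le2$. The weights satisfy $\sum_{k<K}\omega_k=1$ and $\omega_k\ge1/(2K)$.

## V. Algorithm Analyses

We list the assumptions, fix the noise level through the privacy analysis, and then prove the rate. Lemma 1 and Theorems 1 and 2 are numbered as their counterparts in [1].

### A. Assumptions

**(A1: Lipschitzness)** Every single-sample loss is differentiable and $G$-Lipschitz.

**(A2: Smoothness)** Every mini-batch gradient, and hence $\nabla f_i$, is $L$-Lipschitz.

**(A3: Variance)** At every point, the gradient of a uniform mini-batch at node $i$ has variance at most $\varsigma_i^2$. We put $\varsigma^2=\frac1N\sum_i\varsigma_i^2$.

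**(A4: Initialization)** We have $z^0=A\hat w$ for a consensus vector $\hat w$. There is a stationary point with $\|w_i^{0,0}-w_i^*\|\le W$, $\|\hat w_i-w_i^*\|\le W$, and $\|\lambda^*_{i|j}\|\le\Lambda$ for all blocks.

The theorem in [1] starts from a common model and a zero dual variable. Read as $\bar\lambda^{0,0}=0$, this means $\hat w=w^{0,0}$, and (A4) is exactly its hypothesis. The pseudocode in [1] instead sets $z^0=0$. This is the case $\hat w=0$, in which (A4) also bounds $\|w_i^*\|$.

Under *independent sampling*, each step uses a fresh uniform mini-batch. Under *random permutation*, each node shuffles its data at the start of each round and reads them cyclically. In [1], random permutation is a hypothesis of the privacy theorem but not of the convergence theorem. We prove convergence for both schemes.

### B. Privacy Analysis

Put $c=3+2\gamma$ and $s_i=1/d_i+1/(KB)$.

**Lemma 1 (Sensitivity):** *Assume (A1), (A2), and $\mu\le1/(cKL)$. Run node $i$ on two adjacent data sets with the same initial point, permutations, and incoming messages. Then the two values of $w_i^{r,K}$ differ by at most $\Delta_i:=2c\tau Gs_i$ for every $r$.*

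The constants of [1] are

$$l=\log\Big(e+\frac{\sqrt2\,\varepsilon}{(1+\sqrt{1+\varepsilon})\delta}\Big),\qquad h=\frac{(1+\sqrt{1+\varepsilon/l})^2}{4},$$

$$\ell=\log\Big(e+\frac{\varepsilon}{\sqrt{2h}\,\delta}\Big),\qquad J=\max\Big\{\frac{\sqrt{2hR\ell}}{\varepsilon},\sqrt{\frac R{2\varepsilon}}\Big\}.$$

**Theorem 1 (Noise level):** *Assume (A1), (A2), random permutation, and $\mu\le1/(cKL)$. If $\sigma_i\ge J\Delta_i$, the messages sent by node $i$ over all $R$ rounds are $(\varepsilon,\delta)$-DP.*

Both results are proved in Appendix A. From now on, $\sigma_i=J\Delta_i$. Put

$$s=\Big(\frac1N\sum_is_i^2\Big)^{1/2},\qquad X=GJs\sqrt{p/R}.$$

Since $c\le5\gamma$,

$$\mathbb E\|n^r\|^2=4c^2\tau^2NRX^2\le100\gamma^2\tau^2NRX^2.\tag{8}$$

The proof of Theorem 2 uses this noise level, but neither Lemma 1 nor Theorem 1.

### C. Convergence Rate Analysis

**Theorem 2 (Convergence rate):** *Let each $f_i$ be convex, and assume (A2)–(A4) and independent sampling. For every $\alpha\ge0$, every $(\varepsilon,\delta)$, and every $\tau\le1/(3L)$,*

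$$\mathrm{Err}\le\frac{6W^2}{\tau R}+\tau\Big(\frac{2m^2\Lambda^2}{R}+\frac{8\varsigma^2}{K}+800RX^2\Big)+\frac{200\alpha}{m}X^2.\tag{9}$$

*The same bound without the last term holds for $\overline{\mathrm{Err}}$.*

*In particular, treat $G,L,W,\Lambda$ as constants, and let $\varsigma^2=\mathcal O(1/B)$, $\alpha=\mathcal O(E/(NL))$, and $\varepsilon=\mathcal O(1)$. Choose $\mu=\tau/K$ with*

$$1/\tau=10L+m+\sqrt{R/(BK)}+RX.\tag{10}$$

*Then $\overline{\mathrm{Err}}$ is bounded by (1). So is $\mathrm{Err}$, provided that the last two terms of (1) are $\mathcal O(1)$.*

*Proof:* In Steps 1–3, fix a round and condition on the state at its start. For $a=u_k$ and for $a=u_k-v$, unbiasedness and (A3) give

$$\mathbb E\|a-\mu g_k\|^2\le\mathbb E\|a-\mu\bar g_k\|^2+\mu^2N\varsigma^2.\tag{11}$$

Put $S_k=\|u_k\|^2-\|\tilde z^r\|^2$, and define three averages over $0\le k<K$:

$$Q=\sum_k\omega_k\mathbb E\|q_{k+1}\|^2,\qquad D=\sum_k\omega_k\mathbb ED_f(w^{r,k},w^*),\qquad H=\sum_k\omega_k\mathbb E\|\bar g_k\|^2 .$$

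*Step 1: The message.* Expand the squared norm of (6). The noise is centered and independent of $q_K$. Also $Uu_K=\tilde z^r-q_K$ gives $-2\langle q_K,\tilde z^r\rangle=S_K-\|q_K\|^2$. Since $2/\gamma-1\le1/\gamma$, we obtain

$$\frac\gamma2\big(\mathbb E\|\tilde z^{r+1}\|^2-\|\tilde z^r\|^2\big)\le\mathbb ES_K+\frac1\gamma\mathbb E\|q_K\|^2+\frac2\gamma\mathbb E\|n^r\|^2.\tag{12}$$

*Step 2: The local steps.* By (5), $u_{k+1}$ minimizes

$$\phi(u)=\|u-(u_k-\mu g_k)\|^2+(\rho-1)\|\tilde z^r-Uu\|^2 .$$

This quadratic has Hessian $2\rho I$, so $\phi(0)=\phi(u_{k+1})+\rho\|u_{k+1}\|^2$. Dropping the first term of $\phi(u_{k+1})$ gives

$$\rho S_{k+1}-S_k\le\|u_k-\mu g_k\|^2-\|u_k\|^2-(\rho-1)\|q_{k+1}\|^2.\tag{13}$$

A convex function with $L$-Lipschitz gradient satisfies $D_f(w',w)\ge\|\nabla f(w')-\nabla f(w)\|^2/(2L)$ [10, Thm. 2.1.5]. Thus

$$\langle\bar g_k,u_k\rangle=D_f(w^{r,k},w^*)+D_f(w^*,w^{r,k})\ge D_f(w^{r,k},w^*)+\frac{\|\bar g_k\|^2}{2L}.$$

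With (11) and $1/L-\mu\ge2\tau$, this yields

$$\mathbb E\big[\|u_k-\mu g_k\|^2-\|u_k\|^2\big]\le-2\mu\,\mathbb E\big[D_f(w^{r,k},w^*)+\tau\|\bar g_k\|^2\big]+\mu^2N\varsigma^2 .$$

Multiply (13) by $\rho^k/(\rho^K-1)=\gamma K\omega_k$ and sum over $k$. The left side telescopes, and $\rho^KS_K-S_0=(\rho^K-1)S_K+\|u_K\|^2-\|u_0\|^2$. Therefore

$$\mathbb ES_K+\frac\gamma\theta\big(\mathbb E\|u_K\|^2-\|u_0\|^2\big)\le-Q-2\gamma\tau D-2\gamma\tau^2H+\gamma\tau\mu N\varsigma^2.\tag{14}$$

*Step 3: The dual error is almost nonincreasing.* Young's inequality gives

$$\|u_k-v-\mu\bar g_k\|^2\le\rho\big(\|u_k-v\|^2+\gamma K\mu^2\|\bar g_k\|^2\big).$$

Moreover, $\|q_k\|^2-\|u_k-v\|^2=\|\tilde z^r\|^2-\|v\|^2$ does not depend on $k$. So (5), (11), and $\rho\ge1$ imply

$$\mathbb E\|q_{k+1}\|^2\le\mathbb E\|q_k\|^2+\gamma K\mu^2\,\mathbb E\|\bar g_k\|^2+\mu^2N\varsigma^2 .$$

Since $K\mu^2\le2\tau^2\omega_k$, these nonnegative increments sum to at most $2\gamma\tau^2H+\tau\mu N\varsigma^2$. Hence $\mathbb E\|q_K\|^2$ exceeds each $\mathbb E\|q_{k+1}\|^2$ by at most this amount. Averaging gives

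$$\mathbb E\|q_K\|^2\le Q+2\gamma\tau^2H+\tau\mu N\varsigma^2.\tag{15}$$

*Step 4: Summation.* Add (12), (14), and $1/\gamma$ times (15). The terms $\mathbb ES_K$ and $\mathbb E\|q_K\|^2$ cancel, and $H$ has coefficient $-2(\gamma-1)\tau^2\le0$. Dividing by $2\gamma\tau$ and using (8), we get

$$\mathbb EV^{r+1}+D+\frac{\gamma-1}{2\gamma^2\tau}Q\le V^r+\mu N\varsigma^2+100\tau NRX^2.\tag{16}$$

Take full expectations and sum over $r$. By (7), $\omega_k\ge1/(2K)$, and Jensen's inequality,

$$\frac14\overline{\mathrm{Err}}\le\frac{V^0}{NR}+\frac{\tau\varsigma^2}{K}+100\tau RX^2.\tag{17}$$

To bound $V^0$, write $z^0-z^*=b-\lambda^*/\eta$ with $b=A(\hat w-w^*)-\alpha\lambda^*$. By (2), $Pb=-b$ and $P\lambda^*=\lambda^*$, so $b\perp\lambda^*$. Hence $\|b\|^2\le\|b+\alpha\lambda^*\|^2\le mNW^2$, which gives

$$\|\tilde z^0\|^2\le N(W^2+\tau^2m^2\Lambda^2),\qquad \frac{V^0}{N}\le\frac{3W^2}{4\tau}+\frac{\tau m^2\Lambda^2}{4}.$$

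Finally, $\lambda^{\rm out}-\bar\lambda^{\rm out}=-\frac{\eta}{\gamma R}A\sum_rn^r$ has mean square at most $100NX^2/m$, by (8). So $\mathrm{Err}\le2\,\overline{\mathrm{Err}}+200\alpha X^2/m$. With (17), this proves (9) and the bound on $\overline{\mathrm{Err}}$.

Under (10), the terms of (9) other than the last sum to $\mathcal O(m/R+1/\sqrt{BKR}+X)$. Since $1\le h\le1+\varepsilon$, the condition $\varepsilon=\mathcal O(1)$ gives

$$X=\widetilde{\mathcal O}\Big(\frac{\sqrt p}{d_{\min}\varepsilon}+\frac{\sqrt p}{KB\varepsilon}\Big).$$

If these two terms are $\mathcal O(1)$, then also $\alpha X^2/m=\widetilde{\mathcal O}(X)$. As $m=2E/N$, (1) follows. ∎

The sampling scheme entered only through (11). Appendix B replaces that inequality to prove the following result.

**Theorem 3 (Random permutation):** *Let each $f_i$ be convex. Assume (A1), (A4), $L$-Lipschitz single-sample gradients, random permutation, and $\mu\le1/(cKL)$. Then the explicit bounds of Theorem 2 hold with $\varsigma^2/K$ replaced by $G^2(40s+21Rs^2)$ and with the right sides multiplied by $e$.*

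*If $\alpha\le m/(4L)$, the step size (10) satisfies $\mu\le1/(cKL)$. The conclusions of Theorem 2 about (1) then hold under the same restrictions, and the messages of the same run are $(\varepsilon,\delta)$-DP.*

### D. Discussion

The proof of Theorem 2 treats all $K$ and all $\alpha$ at once. It needs no estimate of the drift $w^{r,k}-w^{r,0}$, no consensus recursion, and no spectral information about the graph.

The bound (9) has no restriction on $\alpha$, $\varepsilon$, or $p$. Passing to (1) used three conditions that are not printed in this form in [1]. Each is necessary, even when the other two hold.

The noise $n^{R-1}$ is independent of everything else in $\lambda^{\rm out}$. By the equality in (8) and $c\ge2\gamma$, for every step size,

$$\mathrm{Err}\ge\frac{\alpha\eta^2m}{N\gamma^2R^2}\,\mathbb E\|n^{R-1}\|^2\ge\frac{16\alpha X^2}{mR}.\tag{18}$$

For the first two examples, take zero losses, zero initial and stationary points, $G=L=1$, and $\alpha=m/4$. Fix all parameters except $p$, $\varepsilon$, and the step size.

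*1) Bounded privacy terms:* Let $\varepsilon=1$ and $p\to\infty$. Then (18) grows like $p$, while (1) is $\widetilde{\mathcal O}(\sqrt p)$. So the last term of (9) cannot be deleted. This restriction excludes only cases in which (1) itself diverges.

*2) Bounded ε:* The hypothesis printed in [1] is $\sqrt\varepsilon=\mathcal O(\varepsilon)$, which appears to be reversed. Both versions cover $\varepsilon=\Theta(1)$. For $p=\varepsilon^2\to\infty$, however, $J^2\ge R/(2\varepsilon)$ makes (18) of order at least $\varepsilon$, while (1) is $\widetilde{\mathcal O}(1)$.

*3) Initialization:* If $z^0=0$, a bound on $\|w_i^{0,0}-w_i^*\|$ alone is not enough. Take $p=R=\varepsilon=1$, $K=2$, and $\alpha=0$. Let every loss be $\sqrt{1+(w-a)^2}$, and let $w_i^{0,0}=w_i^*=a$ and $\lambda^*=0$. For every step size, $w_i^{\rm out}=5a/6$. Thus $\mathrm{Err}=\sqrt{1+a^2/36}-1$, which is unbounded in $a$.

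## VI. Conclusion

For smooth convex costs, regular graphs, and synchronous rounds, the convergence of DP-Norm follows by adding (12), (14), and (15). The last of these compares the final dual error of a round with its average, and this is all that the last-iterate message requires. The resulting explicit bound gives the rate of [1] under three boundedness conditions, none of which can be dropped.

## Appendix A
## Proofs for the Privacy Analysis

The first proof is a stability recursion in the style of [11]. The second uses the moment generating function of the privacy loss [12], [13], where [1] adapts the composition analysis of [14].

### A. Proof of Lemma 1

Let $b_k$ be the distance between the two runs at step $k$ of a round. Let $\nu_k$ count the positions at which their $k$th mini-batches differ. By (3), (A1), and (A2),

$$b_{k+1}\le\kappa b_k+\frac{2\mu G}{B}\nu_k,\qquad \kappa:=\frac{1+1/(cK)}{1+1/(\gamma K)}<1.\tag{19}$$

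A sample is read at most $KB/d_i+1=KBs_i$ times per round, so $b_K\le\kappa^Kb_0+2\tau Gs_i$. Bernoulli's inequality gives

$$\kappa^{-K}-1\ge K(\kappa^{-1}-1)\ge\frac{1/\gamma-1/c}{1+1/c}=\frac{\gamma+3}{\gamma(2\gamma+4)}\ge\frac1{2\gamma}.$$

Hence $1/(1-\kappa^K)\le1+2\gamma\le c$. Summing the geometric series over rounds gives $b_K\le2c\tau Gs_i$. ∎

### B. Proof of Theorem 1

Fix all permutations and all randomness of the other nodes. The messages of node $i$, and the messages it receives, are then data-independent functions of the vectors $o^r=w_i^{r,K}+n_i^r$ produced so far. It therefore suffices to prove that $(o^r)_{r<R}$ is private.

Given $o^0,\dots,o^{r-1}$, the vector $o^r$ is Gaussian with covariance $\sigma_i^2I$. By Lemma 1, its means under adjacent data sets differ by at most $\Delta_i$.

Let $Z$ be the log-likelihood ratio of the whole sequence. Under the first data set, each of its $R$ increments is conditionally $\mathrm{Norm}(\chi/2,\chi)$ for some $\chi\le1/J^2$. Thus, for $t>0$,

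$$\mathbb Ee^{tZ}\le\exp\frac{t(t+1)R}{2J^2}\le\exp\frac{t(t+1)\varepsilon^2}{4h\ell}.$$

Take $t=2\ell\sqrt h/\varepsilon$. Since $1-e^{-x}\le x\le e^{tx}/t$, every event $S$ satisfies

$$\Pr(S)-e^\varepsilon{\Pr}'(S)=\mathbb E\big[\mathbf 1_S(1-e^{\varepsilon-Z})\big]\le\frac{\mathbb Ee^{t(Z-\varepsilon)}}{t}\le\frac1t\exp\Big(\ell+\frac{\varepsilon}{2\sqrt h}-2\ell\sqrt h\Big).$$

As $l\ge1$, we have $2\sqrt h\le1+\sqrt{1+\varepsilon}$, and so $\ell\ge l$. The definition of $h$ then gives $h-\sqrt h=\varepsilon/(4l)\ge\varepsilon/(4\ell)$, so the exponent is at most $-\ell$.

The right side is therefore at most $e^{-\ell}/t\le\delta/(\sqrt2\,\ell)\le\delta$. Averaging over the fixed randomness completes the proof. ∎

## Appendix B
## Proof of Theorem 3

We bound the sampling bias by swapping two entries of the permutation, an idea from [15]. Condition on the state at the start of a round, and fix a node $i$. Until (20), vectors denote their $i$th blocks. Put $\beta_i=4\tau Gs_i$ and $Y_i=\|u_0\|+\|v\|$, and note that $\tau L\le1/c\le1/5$.

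Let $a=u_k$ or $a=u_k-v$, and put $\Phi=2a-\mu(g_k+\bar g_k)$. Then

$$\|a-\mu g_k\|^2-\|a-\mu\bar g_k\|^2=-\mu\langle g_k-\bar g_k,\Phi\rangle .$$

Since $\|g_k\|,\|\bar g_k\|\le2G$, induction in (5) gives $\|a\|\le Y_i+2\mu Gk$. Hence $\|\Phi\|\le2Y_i+4\tau G$.

By (19), swapping two entries of the permutation $\pi$ moves $w^{r,k}$ by at most $\beta_i$. It therefore moves $\Phi$ by at most $2\beta_i+2\mu L\beta_i+4\mu G/B\le4\beta_i$.

Let $\psi_j$ be the gradient of the loss of sample $j$ minus $\nabla f_i$. It is bounded by $2G$ and is $2L$-Lipschitz, and $\sum_j\psi_j=0$. Swapping positions $t$ and $t'$ preserves the law of $\pi$. Hence

$$\big|\mathbb E\langle\psi_{\pi(t)}(w^{r,k}),\Phi\rangle-\mathbb E\langle\psi_{\pi(t')}(w^{r,k}),\Phi\rangle\big|\le2L\beta_i(2Y_i+4\tau G)+8G\beta_i .$$

Averaging over all $t'$ removes the second expectation. Averaging over the positions $t$ of the $k$th mini-batch then gives

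$$|\mathbb E\langle g_k-\bar g_k,\Phi\rangle|\le\beta_i(4LY_i+10G).\tag{20}$$

Summing over nodes shows that (11), and hence (16), holds with $\mu N\varsigma^2$ replaced by $\sum_i\beta_i(4LY_i+10G)$.

Since $\theta\le2$, we have $\sum_iY_i^2\le8\tau V^r$. Young's inequality gives $4L\beta_iY_i\le Y_i^2/(8\tau R)+32\tau RL^2\beta_i^2$. Therefore

$$\sum_i\beta_i(4LY_i+10G)\le\frac{V^r}{R}+N\tau G^2(40s+21Rs^2).$$

Multiply the resulting form of (16) by $(1+1/R)^{-(r+1)}\in[1/e,1]$, take expectations, and sum over $r$. This gives (17) with the stated replacement and a factor $e$. The rest of Step 4 is unchanged.

If $\alpha\le m/(4L)$ and (10) holds, then $c\tau=5\tau+2\alpha/m\le1/L$, so Theorem 1 applies. Finally, $J^2\ge R/(2\varepsilon)$ gives $Gs\le\sqrt{2\varepsilon}\,X$. For $\varepsilon=\mathcal O(1)$, the new terms are therefore $\mathcal O(\tau X+\tau RX^2)=\mathcal O(X)$. ∎
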